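# Graph Estimation for Matrix-variate Gaussian Data with Arbitrary Kronecker Factors and Finite-sample FDR Control

Claude

*Autonomous unpublished manuscript*

*Abstract:* Existing false discovery rate (FDR) guarantees for matrix-variate Gaussian graphical models are asymptotic and require sparse, well-conditioned Kronecker factors. For $n$ observations of size $p\times q$ with $p,q\ge 8$ and $n-1\ge\max(3,p/q,q/p)$, we give a procedure that controls the FDR in finite samples for every pair of positive definite factors. The guarantee covers the row graph, the column graph and their product. For more unbalanced dimensions, a variant needs only a degree bound on the larger factor, and we show that some restriction is then necessary. The test statistics are partial correlations computed after an equivariant whitening. Their null distribution is exactly free of unknown parameters, even when the whitening is inconsistent. The procedure detects edges at the minimax rate for all $n\ge4$, and with the minimax constant when $\max(p/q,q/p)=o(n)$.

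## 1. Introduction

Multichannel recordings and repeated gene expression measurements produce observations that are matrices. A standard model takes $X^{(1)},\dots,X^{(n)}$ to be independent $p\times q$ matrices with law $N(\mu,\Sigma\otimes\Psi)$, where $\Sigma$ is the row covariance and $\Psi$ the column covariance. Put $\Omega=\Sigma^{-1}$ and $\Gamma=\Psi^{-1}=(\gamma_{ij})$. The conditional independence graph of the entries is $\mathrm{supp}(\Omega)\otimes\mathrm{supp}(\Gamma)$. It can be estimated by testing
$$H_{0ij}:\gamma_{ij}=0,\qquad 1\le i<j\le q,$$
together with the corresponding hypotheses for $\Omega$.

Chen and Liu (2019), extending Liu (2013), proved that the procedure of Benjamini and Hochberg (1995), applied to variance-corrected residual correlations, controls the FDR asymptotically. They allow $n$ to be fixed. Their theorems assume:

- bounded spectra and weak sparsity of $\Sigma$ and $\Psi$;
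- polynomially related dimensions and a diverging number of strong edges;
- accurate nodewise regressions, which they obtain when the degree of $\Gamma$ is $o(\sqrt{np}/\log^{3/2}\max(q,np))$, and likewise for $\Omega$.

Xia and Li (2017) whiten by an estimate of the nuisance factor, and Lyu et al. (2020) treat tensors. These results are also asymptotic and rest on sparsity and eigenvalue conditions. Kim and Park (2026) review the area and note that weak sparsity of the covariance can fail.

Chen and Liu (2019, Remark 1) observe that, for small $n$, the two factors cannot both be estimated well enough for the whitening error to be negligible. Our approach does not need it to be negligible. We whiten with a maximum likelihood estimator (MLE) computed from columns other than the two being tested. The error then has a known law and becomes part of the null distribution. The contributions are as follows.

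1. **Finite-sample control.** If $n-1\ge\max(3,p/q,q/p)$, the FDR is at most a prescribed level with none of the assumptions above (Theorems 1 and 2). To our knowledge, no finite-sample guarantee was previously available for this problem.
2. **All aspect ratios.** In the remaining cases with $n\ge4$, the same guarantee holds under a degree bound on the larger factor alone. Without any restriction, even very strong edges cannot be detected uniformly (Theorem 5).
3. **Optimal power.** The detection rate is minimax, uniformly over ill-conditioned factors and, in the first case, over dense graphs. The constant is also minimax when $\max(p/q,q/p)=o(n)$ (Theorems 3 and 4).

Several ingredients come from earlier work. Volfovsky and Hoff (2015) and Hoff (2016) use invariance for global tests in this model. Regressing a pair of variables on the rest is classical, and was used in high dimensions by Ren et al. (2015). The multiplicity correction is the reshaping device of Blanchard and Roquain (2008), which generalizes Benjamini and Yekutieli (2001). Maximizing a $p$-value over a confidence set is due to Berger and Boos (1994).

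Franks et al. (2021) bound the error of the Kronecker MLE. They also introduce the idea of discarding rows, and the effective sample size $n\min(p,nq)$ for estimation. He and Cheng (2026) remove the logarithmic factors from their sample size condition. We prove the MLE bounds we need directly, because they must hold from $n=4$ onward.

## 2. Notations and Organization of the paper

Put $m=n-1$, $L=\log q$ and $\varpi=q(q-1)/2$, and let $\varpi_0$ be the number of true nulls. **Throughout, $n\ge4$ and $q\ge8$.** Applying $m$ orthonormal contrasts to the sample gives independent matrices $Y_1,\dots,Y_m\sim N(0,\Sigma\otimes\Psi)$.

For $H\subset[q]\setminus\{i,j\}$, let $\rho_{ij\cdot H}$ be the partial correlation of coordinates $i,j$ given $H$ under $\Psi$. Put $\rho_{ij}=-\gamma_{ij}/\sqrt{\gamma_{ii}\gamma_{jj}}$. The false discovery proportion (FDP) is the fraction of reported edges that are false, and is zero if none is reported. The FDR is its mean. Power is the fraction of true edges that are reported.

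We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\lambda_l$ for the $l$th largest eigenvalue. For functions, $\|\cdot\|_r$ is the $L^r(0,1)$ norm. Constants $c,C$ depend at most on the constant $\kappa$ of Section 4.

Section 3 describes the method, Section 4 states the results, and Section 5 discusses their limits. The proofs are in the supplementary material that follows.

## 3. Methodology

We describe the procedure for $\Gamma$. The procedure for $\Omega$ is obtained by transposing the data.

### 3.1 Construction of test statistics

Let
$$d=\min(p,2\lfloor q/4\rfloor),\qquad k=\min(p,\lfloor md/3\rfloor),\qquad M=mk.$$
Then $d\le k\le md/3$ and $M\asymp m\min(p,mq)$. In particular,
$$\theta_2:=\frac d{mk}\le\theta_1:=\frac k{md}\le\frac13. \tag{3.1}$$
Since $2\lfloor q/4\rfloor\ge q/3$, the inequality $mp\ge q$ implies $M\ge md\ge q$. Only the first $k$ rows of the data are used.

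For each pair $(i,j)$, fix a set $Q$ of $d$ columns containing neither $i$ nor $j$. Six sets serve all pairs: take four disjoint blocks of $\lfloor q/4\rfloor$ columns, and note that every pair misses two of them.

Let $Y_{\nu,Q}$ be the corresponding $k\times d$ submatrix of $Y_\nu$. Define the Kronecker MLE
$$(\hat A,\hat B)=\arg\min\Big\{\sum_{\nu=1}^m\mathrm{tr}(AY_{\nu,Q}BY_{\nu,Q}'):\ A,B\succ0,\ \det A=\det B=1\Big\}. \tag{3.2}$$
By Theorem 1.2(1) of Derksen and Makam (2021), it almost surely exists and is unique when $k^2+d^2<mkd$. This condition follows from (3.1).

Stack the $j$th columns of the $m$ truncated matrices into $y_j\in\mathbb R^M$. Give $\mathbb R^M$ the inner product $x'(I_m\otimes\hat A)y$. For $Q\subset H\subset[q]\setminus\{i,j\}$ with $h=|H|\le M-2$, regress $y_i$ and $y_j$ on $y_H=(y_l)_{l\in H}$ in this inner product. Let $\mathrm{RSS}_i(H)$ and $\mathrm{RSS}_j(H)$ be the squared lengths of the residuals. The test statistic $\hat\rho_{ij\cdot H}$ is the cosine of the angle between the residuals.

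Define
$$F_h(t)=\mathbb P(|\hat\rho_{ij\cdot H}|\ge t)\quad\text{under }\Sigma=I,\ \Psi=I .$$
This function depends only on $(m,k,d,h)$.

### 3.2 Construction of $p$-values

We distinguish two cases.

**(D)** $q\le mp$, and $\Gamma$ is unrestricted.

Take $H=[q]\setminus\{i,j\}$, $h=q-2$ and $p_{ij}=F_h(|\hat\rho_{ij\cdot H}|)$. There is no tuning parameter. All the statistics come from six fits of (3.2) and six inversions of a $q\times q$ Gram matrix.

**(S)** The graph of $\Gamma$ has degree at most a given $s\ge1$, and $2p+4s+2\le\min(q,mp)$.

Here $d=k=p$. Put $h=2p+2s$, and fix $H_0$ with $Q\subset H_0\subset[q]\setminus\{i,j\}$ and $|H_0|=2p$. Let $\mathcal H$ consist of all sets of size $h$ between $H_0$ and $[q]\setminus\{i,j\}$.

Consider $\mathrm{RSS}_i(H)/\mathrm{RSS}_i(H')$ under $\Sigma=I$, $\Psi=I$, where $H\in\mathcal H$ and $H'\supset H$ has $h+2s$ elements. Let $\omega$ be the smallest number that this ratio exceeds with probability at most $q^{-2s-4}/2$. Define
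$$\hat{\mathcal H}=\Big\{H\in\mathcal H:\ \mathrm{RSS}_l(H)\le\omega\min_{\tilde H\in\mathcal H}\mathrm{RSS}_l(\tilde H)\ \text{ for }l=i,j\Big\},$$
$$p_{ij}=q^{-4}+\max_{H\in\hat{\mathcal H}}F_h(|\hat\rho_{ij\cdot H}|),$$
where an empty maximum is zero.

### 3.3 FDR control procedure

Define the nondecreasing function
$$g(z)=\frac{z}{2\{1+\log(\varpi/z)\}^2}\quad(0<z\le\varpi),\qquad g(z)=\frac\varpi2\quad(z>\varpi).$$

> Let $R$ be the largest $r$ such that the $r$th smallest $p$-value is at most $\alpha g(r)/\varpi$. Report the $R$ pairs with $p_{ij}\le\alpha g(R)/\varpi$. If there is no such $r$, report nothing.

To estimate $\mathrm{supp}(\Omega\otimes\Gamma)$, run the procedure for each factor at level $\alpha/2$, add the diagonals, and take the Kronecker product of the two estimated supports.

**Remark 1.** In case (D), one simulation of $F_h$ serves all pairs. Theorems 1 and 2 remain valid for the usual Monte Carlo $p$-values, which add one to both the exceedance count and the number of draws. The power results refer to $F_h$ itself.

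## 4. Theoretical Results

### 4.1 Exact distribution and concentration of the test statistics

Let $Z$ be an $M\times h$ matrix of independent standard normals. Cut its first $d$ columns into $k\times d$ blocks $Z_1,\dots,Z_m$, and let $(A,B)$ solve (3.2) for these blocks. Put $\mathbf A=I_m\otimes A$, and define the symmetric matrix $K$ by
$$x'Kx=\min_\beta\,(x-Z\beta)'\mathbf A(x-Z\beta). \tag{4.1}$$

**Proposition 1.** *Let $\xi_1,\xi_2\sim N(0,I_M)$ be independent of each other and of $Z$. For all $\mu,\Sigma,\Psi$,*
$$\hat\rho_{ij\cdot H}\overset{d}{=}\frac{\xi_1'K\xi}{\sqrt{\xi_1'K\xi_1\;\xi'K\xi}},\qquad \xi=\rho\xi_1+\sqrt{1-\rho^2}\,\xi_2,\quad \rho=\rho_{ij\cdot H}.$$
*The right side is increasing in $\rho$.*

For power we need to know how far $A$ is from the identity. Put $a(u)=\lambda_{\lceil uk\rceil}(A)$ and $b(v)=\lambda_{\lceil vd\rceil}(B)$ for $u,v\in(0,1]$.

**Proposition 2.** *There is an absolute constant $\theta_0>0$ such that, with probability at least $1-Ce^{-cmd}$:*

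*(i) $\|\log a\|_1\le C$;*

*(ii) $\|a\|_4\le C$ if $\theta_2\le\theta_0$.*

*Moreover, for each $\delta>0$ there are $\theta_\delta,c_\delta>0$ such that:*

*(iii) if $\theta_1\le\theta_\delta$, then $\|a-1\|_2\le\delta$ with probability at least $1-Ce^{-c_\delta md}$.*

The power results concern sequences with $q\to\infty$ that satisfy one of the following conditions.

**(D′)** $q\le(1-\kappa)mp$ for a fixed $\kappa\in(0,1/4]$, and $h=q-2$.

**(S′)** (S) holds, $s\log q=o(\sqrt{mp})$, and $h=2p+2s$. In this case put $\kappa=1/4$.

They hold with either of two effective sample sizes, where $c_0>0$ depends only on $\kappa$:
$$N=c_0\,m\min(p,mq)\quad\text{in general},\qquad N=mp-h\quad\text{if }m\to\infty\text{ and }p=o(mq). \tag{4.2}$$
The second value equals the residual degrees of freedom of the classical partial correlation when $\Sigma$ is known.

**Proposition 3.** *Assume (D′) or (S′), and let $\rho_{ij\cdot H}=O(\sqrt{L/M})$. Uniformly in $1\le x\le9L$, for large $q$,*
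$$\mathbb P\Big(|\hat\rho_{ij\cdot H}-\rho_{ij\cdot H}|\ge(1+o(1))\sqrt{2x/N}\Big)\le3e^{-x}.$$

### 4.2 Guarantees on FDR control

**Theorem 1.** *Let $n\ge4$, $q\ge8$ and $0<\alpha<1$. For all $\mu$ and all positive definite $\Sigma,\Psi$ such that (D) or (S) holds, the estimate of $\mathrm{supp}(\Gamma)$ satisfies*
$$\mathrm{FDR}\le\alpha\,\varpi_0/\varpi .$$

**Theorem 2.** *Let $p,q\ge8$ and $n-1\ge\max(3,p/q,q/p)$. For all $\mu$ and all positive definite $\Sigma,\Psi$, the estimate of $\mathrm{supp}(\Omega\otimes\Gamma)$ satisfies $\mathrm{FDR}\le\alpha$.*

*If instead $n\ge4$ and $q>(n-1)p$, the same bound holds whenever $\Gamma$ satisfies (S), with no condition on $\Omega$. The case $p>(n-1)q$ is symmetric.*

Consider any sequence of models with $n\ge4$ covered by Theorem 1 and Proposition 4 of Chen and Liu (2019). Eventually it satisfies either (D), or (S) with $s=\lceil\sqrt{mp}/L^{3/2}\rceil$. Theorem 1 therefore applies to all these models. Theorem 2 also controls the product graph at a level fixed in advance, whereas their Theorem 3 estimates its FDP by a data-dependent quantity.

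### 4.3 Power analysis

**Theorem 3.** *Assume (D′) or (S′), fix $\alpha,\epsilon\in(0,1)$, and take $N$ from (4.2). Let $E$ be any set of $w\ge1$ edges of $\Gamma$ with $w=o(\varpi)$, and put $\ell=\log(\varpi/w)$.*

*(i) If $\min_E|\rho_{ij}|\ge(1+\epsilon)\sqrt{2\ell/N}$, then the fraction of $E$ that is reported tends to one in probability.*

*(ii) If $\min_E|\rho_{ij}|\ge(1+\epsilon)(\sqrt{2\ell}+\sqrt{2\log w})/\sqrt N$, then all of $E$ is reported with probability tending to one.*

*If the hypotheses of (i), or of (ii), hold for the full edge sets of both factors, the corresponding conclusion holds for $\Omega\otimes\Gamma$.*

Under (D′), the edges outside $E$ are unrestricted in number and strength.

The threshold in (ii) is at most $(1+\epsilon)2\sqrt2\sqrt{L/N}$. Theorem 4 of Chen and Liu (2019) needs more than $4\sqrt{A_pL/(mp)}$, where $A_p=p\|\Sigma\|_F^2/(\mathrm{tr}\,\Sigma)^2\ge1$. When $N\sim mp$, Theorem 3 lowers the constant and removes $A_p$.

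The next result shows that (i) is optimal. The boundary has the form known from Gaussian sequence models; see Abraham, Castillo and Roquain (2024).

**Theorem 4.** *Fix $\alpha,\epsilon\in(0,1)$. Let $1\le w=o(\varpi)$, $\ell=\log(\varpi/w)$, $D=\lceil4w/q\rceil$, and*
$$\rho=(1-\epsilon)\sqrt{\frac{2\ell}{m\min(p,mq)}},$$
*and assume $D\rho\to0$. Consider all $(\mu,\Sigma,\Gamma)$ such that $\Gamma$ has degree at most $D$ and exactly $w$ edges, each with partial correlation $\rho$. Any procedure with FDR at most $\alpha$ on this class has worst-case expected power at most $\alpha+o(1)$ on it.*

The rates in Theorems 3 and 4 agree for every $n\ge4$. The constants agree when $m\to\infty$, $p=o(mq)$ and $h=o(mp)$. For unrestricted factors, this is the condition $\max(p/q,q/p)=o(n)$.

Finally, the dimension requirement in (D) cannot be dropped.

**Theorem 5.** *Let $q\ge mp+2$. Suppose that a procedure has FDR at most $\alpha$ for all $\mu$ and $\Gamma$ when $\Sigma=I$. Then, for every $\rho\in(0,1)$,*
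$$\min_{i<j}\ \inf_{\mu,\,\Gamma:\ \rho_{ij}=\rho}\mathbb P\big((i,j)\text{ is reported}\big)\le\frac{\alpha\,q(q-1)}{(q-mp)(q-mp-1)} .$$

If $q/(mp)$ stays above a constant larger than one, the right side is $O(\alpha)$, however strong the edge. Thus $q/(mp)=1$ is the critical ratio for uniformly consistent detection at every FDR level without assumptions on $\Gamma$.

## 5. Discussions and future work

Sparsity, eigenvalue and signal conditions are unnecessary for FDR control once $n-1\ge\max(3,p/q,q/p)$. The results have the following limits.

- They do not cover $n=2,3$, which Chen and Liu (2019) allow.
- They bound the FDR and do not assert that it converges to the nominal level.
- For bounded $n$, the constant $c_0$ is not identified.
- When $p\gg nq$, our effective sample size for $\Gamma$ is of order $n^2q$. This is optimal over arbitrary $\Sigma$, but below the order $np$ that Chen and Liu obtain for structured $\Sigma$.
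- In case (S), the search over $\mathcal H$ takes $q^{O(s)}$ operations.

The study is theoretical, and we report no simulations. A faster version of case (S), and a finite-sample procedure that adapts to structure in $\Sigma$, would be useful.

# Supplementary Material

## A. Technical Lemmas

We use four standard facts.

**(F1)** For symmetric $S$, a standard normal vector $\xi$ and $x>0$,
$$\mathbb P\big(\xi'S\xi-\mathrm{tr}\,S>2\|S\|_F\sqrt x+2\|S\|x\big)\le e^{-x}.$$
The term $2\|S\|x$ can be omitted if $S\preceq0$. These are the Chernoff bounds from $\log\mathbb Ee^{\lambda(\chi_1^2-1)}\le\lambda^2/(1-2\lambda_+)$ for $\lambda<1/2$; see Laurent and Massart (2000).

**(F2)** For $r\le t$, the singular values of an $r\times t$ standard normal matrix lie within $\sqrt r+x$ of $\sqrt t$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F3)** For $0<\eta<1$, the orthogonal projections of rank $r$ in $\mathbb R^k$ have a spectral-norm $\eta$-net of size at most $(C/\eta)^{r(k-r)}$. This is due to Szarek; see Pajor (1999).

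**(F4)** $\mathbb P(\chi^2_r\le xr)\le(ex)^{r/2}$ for $0<x<1$.

For symmetric $U,V$, put $f(U,V)=\sum_\nu\mathrm{tr}(UZ_\nu VZ_\nu')$. Call $(r,t)\in[k]\times[d]$ *admissible* if
$$r(k-r)+t(d-t)\le\tfrac34mrt,\qquad\max(r/k,t/d)\ge\tfrac14 .$$
The next lemma is a quantitative form of the dimension count that Reineke (2022) uses for dimension expanders.

**Lemma 1.** *With probability at least $1-Ce^{-cmd}$,*
$$\Big\|\sum_\nu Z_\nu Z_\nu'\Big\|\le9md,\qquad\Big\|\sum_\nu Z_\nu'Z_\nu\Big\|\le9mk, \tag{A.1}$$
*and $f(P,\Pi)\ge c\,mrt$ for all orthogonal projections $P,\Pi$ with admissible ranks $(r,t)$.*

**Proof.** The bounds (A.1) follow from (F2) and (3.1).

Fix an admissible $(r,t)$ and take $\eta$-nets as in (F3). For fixed projections, $f(P_0,\Pi_0)\sim\chi^2_{mrt}$. By (F4), the probability that $\sqrt{f(P_0,\Pi_0)}\le16\eta\sqrt{mrt}$ at some net point is at most
$$(C/\eta)^{3mrt/4}(27\eta)^{mrt}\le e^{-mrt},$$
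provided $\eta$ is a small absolute constant. Admissibility gives $rt\ge d/4$, so these probabilities sum to at most $\sum_{l\ge d/4}le^{-ml}\le Ce^{-cmd}$.

Approximate $(P,\Pi)$ by a net point, and write
$$PZ_\nu\Pi-P_0Z_\nu\Pi_0=(P-P_0)Z_\nu\Pi+P_0Z_\nu(\Pi-\Pi_0).$$
Suppose $t\ge d/4$. Since $\|P-P_0\|_F\le\eta\sqrt{2r}$, the first bound in (A.1) gives
$$\big|\sqrt{f(P,\Pi)}-\sqrt{f(P_0,\Pi_0)}\big|\le3\sqrt{md}\,\eta(\sqrt{2r}+\sqrt r)\le15\eta\sqrt{mrt}.$$
If $r\ge k/4$, transpose and use the second bound. In both cases $f(P,\Pi)\ge\eta^2mrt$. ∎

**Lemma 2.** *Let $(V,U,W)$ be random, with $U$ an almost surely invertible square matrix. Let $T$ be independent of them, with independent $N(0,\sigma^2)$ entries. The total variation distance between $(V,UT+W)$ and $(V,UT)$ tends to zero as $\sigma\to\infty$.*

**Proof.** Given $(V,U,W)$, the distance is that between $T+U^{-1}W$ and $T$, which tends to zero. Apply dominated convergence. ∎

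## B. Proof of Propositions 1–3 on the test statistics

**Proof of Proposition 1.** Write the leading $k\times k$ block of $\Sigma$ as $\Lambda\Lambda'$. By uniqueness in (3.2), replacing every $Y_{\nu,Q}$ by $\Lambda^{-1}Y_{\nu,Q}T$, with $T$ invertible, replaces $\hat A$ by a positive multiple of $\Lambda'\hat A\Lambda$. Premultiplying the data by $\Lambda^{-1}$ therefore scales all inner products by one constant. So we may assume that $(y_1,\dots,y_q)$ has independent $N(0,\Psi)$ rows.

Orthonormalize the coordinates in $H$ with respect to $\Psi$, starting with those in $Q$. This gives $y_H=ZT$, with $T$ deterministic, invertible and upper triangular. In particular, $y_Q$ is an invertible transform of the first $d$ columns of $Z$, so $\hat A=A$.

Population regression gives $y_i=y_H\beta_i+\sigma_i\xi_1$ and $y_j=y_H\beta_j+\sigma_j\xi$, with $(\xi_1,\xi_2)$ independent of $Z$. The residual inner product is $y_i'Ky_j$, and $KZ=0$. This proves the representation.

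Write $\xi_2=\beta\xi_1+\xi_\perp$ with $\xi_1'K\xi_\perp=0$. The cotangent of the angle between $\xi_1$ and $\xi$ equals $\beta+\rho/\sqrt{1-\rho^2}$ times a positive factor that does not depend on $\rho$. This proves monotonicity. ∎

**Proof of Proposition 2.** Work on the event of Lemma 1. Put $\tau=f(A,B)/(mkd)$, so that $\tau\le f(I,I)/(mkd)\le9$. The determinant constraints give $\int\log a=\int\log b=0$. The first-order conditions are
$$\sum_\nu Z_\nu BZ_\nu'=\tau md\,A^{-1},\qquad\sum_\nu Z_\nu'AZ_\nu=\tau mk\,B^{-1}. \tag{B.1}$$

For admissible $(r,t)$, let $P$ and $\Pi$ project onto the leading $r$ eigenvectors of $A$ and the leading $t$ eigenvectors of $B$. Then
$$c\,mrt\,\lambda_t(B)\le f(P,B)=\tau md\,\mathrm{tr}(PA^{-1})\le\tau mdr/\lambda_r(A).$$
Together with its transposed version, this gives $\lambda_r(A)\lambda_t(B)\le C\tau\min(d/t,k/r)\le4C\tau$. Taking $r=\lceil uk\rceil$ and $t=\lceil vd\rceil$, we obtain
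$$a(u)b(v)\le C\tau\quad\text{if}\quad\theta_1\frac{1-u}v+\theta_2\frac{1-v}u\le\frac34\ \text{ and }\ \max(u,v)\ge\frac14. \tag{B.2}$$

*(i)* Let $\phi(u)=u+u(1-u)/10$ and $v=1-\phi(u)=(1-u)(1-u/10)$. Then $(1-u)/v\le10/9$, $(1-v)/u\le11/10$ and $\max(u,v)\ge1/4$. By (3.1) and (B.2),
$$\log a(u)+\log b(1-\phi(u))\le C .$$
Multiply by $\phi'(u)=1+(1-2u)/10$ and integrate over $(0,1)$. Since $\log a$ and $\log b$ have mean zero, we get $\int(1-2u)\log a(u)\,du\le C$. As $a$ is nonincreasing,
$$\|\log a\|_1\le\iint|\log a(u)-\log a(u')|\,du\,du'=2\int(1-2u)\log a(u)\,du\le C.$$
In particular,
$$a(u)\le e^{C/u}. \tag{B.3}$$

*(ii)* Let $\bar a(u)=u^{-1}\int_0^ua$. For $v\in(0,1)$, put $t=d+1-\lceil vd\rceil\ge(1-v)d$, and let $\Pi$ project onto the last $t$ eigenvectors of $B$.

By (A.1), $S=\sum_\nu Z_\nu\Pi Z_\nu'$ satisfies $0\preceq S\preceq9md\,I$ and $\mathrm{tr}\,S\le9mkt$. Hence $\mathrm{tr}(AS)\le9mkd\int_0^{t/d}a$. By (B.1), $\mathrm{tr}(AS)\ge\tau mkt/b(v)$. Therefore
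$$\tau/b(v)\le9\bar a(t/d)\le9\bar a(1-v).$$

The choice $1-v=\min\{1/2,\,u/(12\theta_2)\}$ meets the condition in (B.2), because the two terms are at most $2/3$ and $1/12$. Thus
$$a(u)\le C\,\bar a\big(\min\{1/2,\,u/(12\theta_2)\}\big).$$
Hardy's inequality $\|\bar a\|_4\le\frac43\|a\|_4$ now yields
$$\|a\|_4^4\le C\theta_2\|a\|_4^4+C\|a\|_1^4 .$$
So $\|a\|_4\le C\|a\|_1$ when $\theta_2\le\theta_0$ and $\theta_0$ is small.

By Hölder's inequality, $\|a\|_1\le u^{3/4}\|a\|_4+a(u)$. Taking $u$ to be a small constant and using (B.3) gives $\|a\|_1\le C$. This proves (ii). The deterministic arguments for (i) and (ii) are symmetric in the two factors, so also $\|b\|_4\le C$ when $\theta_1\le\theta_0$.

*(iii)* Fix $\eta\in(0,1)$. Consider $U,V\succeq0$ with $\|U\|_F\le\sqrt k$ and $\|V\|_F\le\sqrt d$. By (F1),
$$\mathbb P\big(f(U,V)<m\,\mathrm{tr}\,U\,\mathrm{tr}\,V-\eta mkd\big)\le e^{-\eta^2mkd/4}.$$
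Take Frobenius nets of radii $\eta\sqrt k$ and $\eta\sqrt d$. They contain at most $(3/\eta)^{k^2+d^2}$ pairs, and $k^2+d^2\le2\theta_1mkd$. For $\theta_1$ small in terms of $\eta$, the union bound is at most $e^{-\eta^2mkd/8}$.

For all symmetric $U,V$, Cauchy–Schwarz and (A.1) give $|f(U,V)|\le9m\sqrt{kd}\,\|U\|_F\|V\|_F$. Extending from the nets and rescaling, we obtain
$$\tau\ge\|a\|_1\|b\|_1-C\eta\|a\|_2\|b\|_2\ge\|a\|_1-C\eta .$$
The last step uses (ii) for both factors, and $\|b\|_1\ge1$ by Jensen's inequality.

By (F1), $\tau\le f(I,I)/(mkd)\le1+\eta$ except with probability $e^{-c\eta^2mkd}$. Hence
$$\|\sqrt a-1\|_2^2\le\int(a-1-\log a)\le C\eta .$$
Cauchy–Schwarz gives $\|a-1\|_1\le C\sqrt\eta$. Interpolating with (ii) gives $\|a-1\|_2\le C\eta^{1/6}$. ∎

For small $m$, Proposition 2 does not exclude very large eigenvalues of $A$. The next lemma shows that the regression on $H\setminus Q$ removes them.

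**Lemma 3.** *Let $3d/2\le h\le(1-\kappa)M$. With probability at least $1-Ce^{-cmd}$,*
$$\mathrm{tr}\,K\ge cM,\qquad\|K\|_F^2\le CM,\qquad\|K\|\le CM^{1/4}. \tag{B.4}$$
*On the event $\|a-1\|_2\le\delta$, we also have $(\mathrm{tr}\,K)^2/\|K\|_F^2\ge(1-C\delta)(M-h)$.*

**Proof.** The matrices $K$ and $\mathbf A-K$ are positive semidefinite, with ranks $M-h$ and $h$. Thus $\lambda_{l+h}(\mathbf A)\le\lambda_l(K)\le\lambda_l(\mathbf A)=a(l/M)$ for $l\le M-h$. It follows that
$$\mathrm{tr}\,K\ge M\int_{h/M}^1a,\qquad\|K\|_F^2\le M\int_0^{1-h/M}a^2 .$$
These bounds give the last assertion. With Jensen's inequality and Proposition 2(i), they also give $\mathrm{tr}\,K\ge\kappa e^{-C/\kappa}M$. If $\theta_2\le\theta_0$, the rest of (B.4) follows from Proposition 2(ii).

Suppose $\theta_2>\theta_0$. Then $m\le C$ and $M\le Cd$. Let $P$ project onto the leading $\lfloor d/4\rfloor$ eigenvectors of $\mathbf A$. Let $\tilde Z$ consist of the last $h-d\ge d/2$ columns of $Z$, which are independent of $\mathbf A$.

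By (F2), with probability at least $1-Ce^{-cd}$, we have $\|\tilde Z\|\le C\sqrt d$ and the $\lfloor d/4\rfloor$ largest singular values of $P\tilde Z$ are at least $c\sqrt d$. For every $x$ there is then a $\beta$ with $P(x-\tilde Z\beta)=0$ and $|\tilde Z\beta|\le C|x|$. By (4.1) and (B.3),
$$x'Kx\le a\big(d/(4M)\big)\,|x-\tilde Z\beta|^2\le C|x|^2 .$$
So $\|K\|\le C$, and (B.4) follows. ∎

**Proof of Proposition 3.** Under either condition, eventually $3d/2\le h\le(1-\kappa)M$. For the upper bound under (D′), note that either $M=mp$ or $M\ge3d\ge3(q-3)/2$. Also $L^2=o(md)$, and hence $L^2=o(M)$.

If $m\to\infty$ and $p=o(mq)$, then $k=p$ eventually and $\theta_1\to0$. Apply Lemma 3, using Proposition 2(iii) with $\delta\to0$ slowly for the second choice of $N$. Outside an event of probability $O(q^{-10})$, (B.4) holds and
$$(\mathrm{tr}\,K)^2/\|K\|_F^2\ge(1-o(1))N .$$

Condition on such a $K$, and put $\langle y,z\rangle=y'Kz/\mathrm{tr}\,K$. Apply (F1) to the symmetric matrix with off-diagonal blocks $\pm K/2$. With probability at least $1-2e^{-x}$,
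$$|\langle\xi_1,\xi_2\rangle|\le\frac{\sqrt{2x}\,\|K\|_F+x\|K\|}{\mathrm{tr}\,K}\le(1+o(1))\sqrt{2x/N},$$
because $\sqrt x\,M^{-1/4}\to0$.

Also by (F1), the Gram matrix of $\xi_1,\xi_2$ is $I+O(\sqrt{L/M})$ with probability $1-O(q^{-10})$. On this event, the ratio in Proposition 1 equals $\rho+\langle\xi_1,\xi_2\rangle+O(L/M)$. Since $L/M=o(N^{-1/2})$ and $q^{-10}=o(e^{-x})$, the result follows. ∎

## C. Proof of Theorems 1–3 on FDR control and power

In case (D), put $H^*=[q]\setminus\{i,j\}$. In case (S), fix $H^*\in\mathcal H$ containing all neighbors of $i$ and $j$ outside $\{i,j\}$. In both cases, coordinates $(i,j)$ are independent of the remaining ones given $H^*$. Hence $\rho_{ij\cdot H^*}=\rho_{ij}$.

**Proof of Theorem 1.** We first show that $\mathbb P(p_{ij}\le t)\le t$ under $H_{0ij}$. By Proposition 1, this inequality holds for $F_h(|\hat\rho_{ij\cdot H^*}|)$. That settles case (D).

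In case (S), take $\tilde H\in\mathcal H$. Choose $H'\supset\tilde H\cup H^*$ of size $h+2s$, avoiding $i$ and $j$. Repeat the proof of Proposition 1 with the coordinates ordered as $Q$, $H^*\setminus Q$, $H'\setminus H^*$. For $l=i,j$, the population residual of $y_l$ on $y_{H^*}$ is independent of $y_{H'}$. So $\mathrm{RSS}_l(H^*)/\mathrm{RSS}_l(H')$ has the law used to define $\omega$.

Since $\mathrm{RSS}_l(\tilde H)\ge\mathrm{RSS}_l(H')$ and $|\mathcal H|\le q^{2s}$, a union bound gives $\mathbb P(H^*\notin\hat{\mathcal H})\le q^{-4}$. Therefore $\mathbb P(p_{ij}\le t)\le q^{-4}+(t-q^{-4})=t$ for $t\ge q^{-4}$. For smaller $t$ the probability is zero.

The rest is the argument of Blanchard and Roquain (2008). Since $1/R=\int_R^\infty z^{-2}dz$ and $g$ is nondecreasing,
$$\frac{I\{(i,j)\text{ reported}\}}{\max(R,1)}\le\int_0^\infty I\{p_{ij}\le\alpha g(z)/\varpi\}\,z^{-2}\,dz .$$
Take expectations, sum over the true nulls, and use $\int_0^\infty g(z)z^{-2}dz=\frac12+\frac12=1$. ∎

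**Proof of Theorem 2.** Let $\mathrm{FDP}_1$ and $\mathrm{FDP}_2$ refer to $\Gamma$ and $\Omega$. A reported edge of the product graph is one of three kinds:

- a reported edge of $\Gamma$ with a diagonal entry of $\Omega$;
- a reported edge of $\Omega$ with a diagonal entry of $\Gamma$;
- a reported edge of each factor.

Within these kinds, the fractions of true edges are $1-\mathrm{FDP}_1$, $1-\mathrm{FDP}_2$ and their product. Hence $\mathrm{FDP}\le\mathrm{FDP}_1+\mathrm{FDP}_2$. Apply Theorem 1 to each factor at level $\alpha/2$, noting that the smaller factor always satisfies (D). ∎

For power in case (S), we show that maximizing over $\hat{\mathcal H}$ has a negligible effect.

**Lemma 4.** *Under (S′), with probability $1-O(q^{-10})$,*
$$\max_{H\in\hat{\mathcal H}}|\hat\rho_{ij\cdot H}-\hat\rho_{ij\cdot H^*}|\le CsL/M=o(N^{-1/2}).$$

**Proof.** As before, assume $\Sigma=I$. Let $K_0$ be the matrix (4.1) for $H_0$. Here $md=M$, so Lemma 3 shows that $K_0$ satisfies (B.4) except with probability $Ce^{-cM}\le q^{-2s-10}$. Put $\langle x,y\rangle=x'K_0y/\mathrm{tr}\,K_0$, with associated seminorm $|\cdot|_0$.

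For $l\notin H_0$, let $z_l=y_l-\mathbb E(y_l\mid y_{H_0})$. The matrix $(z_l)$ has independent, identically distributed Gaussian rows and is independent of $K_0$. Regressing $y_l$ on $y_H$ is equivalent to regressing $z_l$ on $z_{H\setminus H_0}$ in $\langle\cdot,\cdot\rangle$. We measure residual sums of squares in this scale.

For linear combinations $x,y$ of the $z_l$, let $\sigma(x,y)$ be the covariance of their first entries. There is an $\eta=C\sqrt{sL/M}$ such that, except with probability $q^{-2s-10}$,
$$|\langle x,y\rangle-\sigma(x,y)|\le\eta\sqrt{\sigma(x,x)\sigma(y,y)} \tag{C.1}$$
on every span of $z_i$, $z_j$ and $4s$ other vectors $z_l$. To see this, take a $1/4$-net of the $\sigma$-unit sphere of each span. This gives at most $q^{4s}9^{4s+2}$ points in all. Apply (F1) at level $CsL$, and note that $sLM^{-3/4}=o(\sqrt{sL/M})$.

For $l=i,j$, let $\varepsilon_l$ be the population residual of $y_l$ on $y_{H^*}$. Rescale $y_l$ so that $\sigma(\varepsilon_l,\varepsilon_l)=1$. Then $\mathrm{RSS}_l(H^*)\le|\varepsilon_l|_0^2=1+O(\eta)$.

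Let $H\supset H_0$ satisfy $|(H\cup H^*)\setminus H_0|\le4s$. The sample residual for $H$ has the form $\varepsilon_l+\Delta_l$, with $\Delta_l$ in the span of $z_{(H\cup H^*)\setminus H_0}$. Both $\varepsilon_i$ and $\varepsilon_j$ are $\sigma$-orthogonal to this span. So (C.1) gives $|\langle\varepsilon_{l'},\Delta_l\rangle|\le2\eta|\Delta_l|_0$ for $l,l'\in\{i,j\}$, and
$$\mathrm{RSS}_l(H)\ge|\varepsilon_l|_0^2-4\eta|\Delta_l|_0+|\Delta_l|_0^2\ge|\varepsilon_l|_0^2-4\eta^2. \tag{C.2}$$

Apply (C.2) to a superset of $H^*$ of size $h+2s$. The ratio defining $\omega$ is then at most $1+C\eta^2$, except with probability $2q^{-2s-10}\le q^{-2s-4}/2$. Hence $\omega\le1+C\eta^2$.

For $H\in\hat{\mathcal H}\cup\{H^*\}$, we therefore have $\mathrm{RSS}_l(H)\le(1+C\eta^2)|\varepsilon_l|_0^2$. By (C.2), $|\Delta_l|_0\le C\eta$. The Gram matrix of the two sample residuals thus differs from that of $\varepsilon_i,\varepsilon_j$ by $O(\eta^2)$, and so does the cosine. ∎

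**Proof of Theorem 3.** Put $t_*=\alpha g(w/2)/\varpi$. Since $\ell\to\infty$, we have $\log(6/t_*)=(1+o(1))\ell$. Also $t_*\ge2q^{-4}$ eventually. Proposition 3 at $\rho=0$, with $x=\log(6/t_*)$, gives
$$F_h\big((1+\epsilon/4)\sqrt{2\ell/N}\big)\le t_*/2 .$$
In case (S), apply Lemma 4 with a union bound over pairs. In both cases, with probability tending to one, every pair satisfies
$$|\hat\rho_{ij\cdot H^*}|\ge(1+\epsilon/3)\sqrt{2\ell/N}\ \Longrightarrow\ p_{ij}\le t_*. \tag{C.3}$$

We next bound the probability that an edge of $E$ fails the left side of (C.3). By a change of sign and the monotonicity in Proposition 1, it suffices to treat $\rho_{ij}$ equal to its assumed lower bound. That bound is $O(\sqrt{L/M})$, so Proposition 3 applies.

For (i), take $x=\epsilon^2\ell/4$. Each edge fails with probability at most $3e^{-x}\to0$. By Markov's inequality, the failing fraction tends to zero in probability.

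For (ii), take $\sqrt x=\sqrt{\log w}+(\epsilon/2)\sqrt\ell$, so that $x\le9L$. The probability that any edge fails is at most $3we^{-x}\le3e^{-\epsilon^2\ell/4}\to0$.

If at least $w/2$ of the $p$-values are at most $t_*$, then $R\ge w/2$, and every pair with $p_{ij}\le t_*$ is reported. This proves (i) and (ii).

Finally, classify the true edges of the product graph as in the proof of Theorem 2. This shows that its power is at least the product of the two factor powers. ∎

## D. Proof of Theorems 4 and 5 on optimality

An FDR bound that holds for every parameter also holds under mixtures. Give $\mu$ independent $N(0,\sigma^2)$ entries, and let $\sigma\to\infty$ after any other prior has been fixed. By Lemma 2, the sample mean may be replaced by independent noise, at an arbitrarily small cost in total variation. It therefore suffices to treat randomized procedures based on $Y_1,\dots,Y_m$.

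**Proof of Theorem 4.** Put $N_0=m\min(p,mq)$. Let $\mathcal G_w$ be the set of graphs with $w$ edges and degree at most $D$. For a graph $G$, let $\Gamma_G=I-\rho\,\mathrm{Adj}(G)$, where $\mathrm{Adj}(G)$ is the adjacency matrix.

*Reduction to independent observations.* If $p\le mq$, take $\Sigma=I$. Otherwise, write the $mq\times p$ matrix $(Y_1,\dots,Y_m)'$ as $(U,\,UT+W)$, where $U$ is square and $(U,W)$ has independent $N(0,I_m\otimes\Psi)$ columns. Each $T$ corresponds to a positive definite $\Sigma$.

Mix over $T$ as in Lemma 2. Simultaneously for the finitely many $G$, the data are then arbitrarily close in total variation to $(U,UT)$. In either case it remains to treat procedures based on $N_0$ independent $N(0,\Gamma_G^{-1})$ vectors, with FDR at most $\alpha+o(1)$. Denote their joint law by $\mathbb P_G$.

*Likelihood ratios.* For $e\in G\in\mathcal G_w$, put $S=\Gamma_G^{-1/2}(\Gamma_{G-e}-\Gamma_G)\Gamma_G^{-1/2}$. Since $\|\Gamma_G-I\|\le D\rho\to0$, we have $\|S\|\to0$ and $\mathrm{tr}\,S^2=(2+o(1))\rho^2$.

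Under $\mathbb P_G$, $\log(d\mathbb P_G/d\mathbb P_{G-e})$ is a sum of $N_0$ independent copies of $\{\xi'S\xi-\log\det(I+S)\}/2$, with $\xi$ standard normal. Its mean is $(1+o(1))(1-\epsilon)^2\ell$ and its variance is $O(\ell)$. By Chebyshev's inequality, uniformly over $G$, $e$ and events $\mathcal E$,
$$\mathbb P_G(\mathcal E)\le o(1)+\exp\{(1-\epsilon)\ell\}\,\mathbb P_{G-e}(\mathcal E). \tag{D.1}$$

*Counting.* A graph with fewer than $w$ edges and degree at most $D$ has at most $q/2$ vertices of degree $D$. For large $q$, an edge can therefore be added in at least $\varpi/5$ ways without violating the degree bound. Hence $w|\mathcal G_w|\ge\varpi|\mathcal G_{w-1}|/5>0$.

Fix $t\in(0,1)$. Let $\hat E$ be the reported set if its size is at most $w/(1-t)$, and the empty set otherwise. For $G\in\mathcal G_w$, this truncation changes nothing when $\mathrm{FDP}\le t$. By (D.1),
$$\frac1{w|\mathcal G_w|}\sum_{G\in\mathcal G_w}\sum_{e\in G}\mathbb P_G(e\in\hat E)\le o(1)+\frac{\exp\{(1-\epsilon)\ell\}\,|\mathcal G_{w-1}|}{w|\mathcal G_w|}\cdot\frac w{1-t}\le o(1)+\frac{5\exp(-\epsilon\ell)}{1-t}.$$
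The right side tends to zero. By Markov's inequality, $\mathbb P_G(\mathrm{FDP}>t)\le\alpha/t+o(1)$. So the average expected power is at most $\alpha/t+o(1)$. Let $t\uparrow1$. ∎

**Proof of Theorem 5.** Let $J$ be the last $q-mp$ columns. Stack the $Y_\nu$ into an $mp\times q$ matrix, and take it to be $(U,\,UT+W)$. Here $U$ is square and standard normal, and $W$ is independent of $U$ with independent $N(0,\Theta^{-1})$ rows. For every $T$, this is a model with $\Sigma=I$ and $\Gamma_{JJ}=\Theta$.

Mix over $T$ as in Lemma 2, and first take $\Theta=I$. All pairs in $J$ are null, and at most $\varpi$ pairs are ever reported. The expected number of reported pairs in $J$ is therefore at most $\alpha\varpi$. So some pair $(i,j)$ in $J$ is reported with probability at most $\alpha\varpi/\binom{|J|}2$.

Now change the $(i,j)$ and $(j,i)$ entries of $\Theta$ to $-\rho$, so that $\rho_{ij}=\rho$ for every $T$. By Lemma 2, both mixtures are arbitrarily close in total variation to the law of $(U,UT)$, uniformly over the finitely many pairs. The same bound on the reporting probability thus holds under the second mixture, up to an arbitrarily small error. It must then hold for some parameter in that mixture, which proves the claim. ∎
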